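# Sharp Loss Barriers of Deep ReLU Networks without Over-Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are routinely trained at widths far below the number of samples. Their loss can then have bad local minima, and the α-β-condition was proposed to account for these through an error floor that should shrink as the model grows. In the worst case this floor does not shrink. We show that the barrier around every bad minimum does, and we determine its rate. For ReLU networks of width $m$ and bounded path norm, the worst-case barrier is $\Theta(m^{-2})$ with one hidden layer and $\Theta(m^{-1})$ at every larger depth. The upper bounds hold for arbitrary normalized data and involve neither the sample size nor the input dimension. They follow from a stronger statement: one explicit perturbation of this size, independent of the data, makes every local minimum nearly globally optimal. No perturbation of smaller order can do so, even if it depends on the data.

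## 1 Introduction

A common explanation for the success of gradient methods is that the local minima of a large network are almost as good as its global minimum (Choromanska et al., 2015). Proofs for general data typically require a width $m$ at least as large as the number of samples $n$. Practical networks are much narrower, and narrow networks do have spurious minima (Safran and Shamir, 2018).

Islamov, Ajroldi, Orvieto and Lucchi (2024) proposed to describe this regime by the α-β-condition. It allows local minima and guarantees that SGD converges up to an error floor. Their experiments suggest that the floor falls as the model grows, and they leave a theoretical account of this dependence open. The underlying question is how close the landscape of a deep network is to a benign one when $m\ll n$.

We answer this question for fully connected ReLU networks of bounded path norm. Our contributions are the following.

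1. We construct a data-independent perturbation of the loss after which **every local minimum is $\varepsilon$-optimal**. The width required is independent of $n$ and of the input dimension $d$. For fixed $\varepsilon$, the perturbation is uniformly $O(m^{-2})$ with one hidden layer and $O(m^{-1})$ at any fixed larger depth (Theorem 1).
2. We deduce that the **unmodified** loss has barriers of at most the same order around all of its bad valleys (Theorem 2).
3. We prove **matching lower bounds at every depth** (Theorem 3). A second hidden layer changes the exponent, and further layers do not.
4. We show that any descent method on the perturbed loss reaches the near-optimal level when combined with arbitrarily small random steps (Theorem 4). We do not claim a polynomial running time.

## 2 Related work

### 2.1 Landscape guarantees for neural networks

**Table 1.** Landscape guarantees. Barriers are measured at a fixed distance above the optimal loss.

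| Work | Hidden layers | Width | Conclusion |
|---|---|---|---|
| PL, Aiming (Liu et al., 2022, 2023) | any | grows with $n$ | benign near initialization |
| Nguyen (2019) | any | at least of order $n$ | connected sublevel sets |
| Liang et al. (2021) | 1 | at least $n+1$ | good local minima after regularization |
| α-β (Islamov et al., 2024) | proved for 1 | any | an error floor |
| Baturin (2026) | 1 | independent of $n$ | barrier $O(m^{-1/(d-1)})$ |
| **This work** | 1 | independent of $n,d$ | barrier $\Theta(m^{-2})$ |
| **This work** | 2 or more | independent of $n,d$ | barrier $\Theta(m^{-1})$ |

The closest results are those of Freeman and Bruna (2017) and Baturin (2026). They bound barriers for one hidden layer by merging nearby neurons, for square and Lipschitz losses respectively.

Our proofs use several known ideas.

- A vanishing subnetwork certifies optimality (Haeffele and Vidal, 2017).
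- Concave penalties exclude small nonzero coefficients at local minima (Chen et al., 2010). Pieper and Petrosyan (2022) use such penalties, with finite slope at zero, for shallow networks whose width is free.
- Freed neurons can carry a path to a reference network (Freeman and Bruna, 2017; Kuditipudi et al., 2019).
- Networks can be sparsified by Maurey's sampling argument (Barron, 1993) and balanced by rescaling (Du et al., 2018).

The new ingredients are a small penalty that first disconnects and then empties a block of a deep network, and the lower-bound constructions.

### 2.2 Limitations of existing guarantees

**The α-β floor does not decay.** For $f=\frac1n\sum_i f_i$, the condition requires
$$\langle\nabla f_i(\theta),\theta-\theta_p\rangle\ge\alpha\,(f_i(\theta)-f_i(\theta_p))-\beta\,(f_i(\theta)-f_i^*),$$
where $\theta_p$ is a nearest minimizer of $f$ and $\alpha>\beta$. For a network without biases, every $\nabla f_i$ vanishes at the origin. Averaging the inequality there gives
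$$\frac{\beta\,\sigma_{\rm int}^2}{\alpha-\beta}\ge f(0)-f^*,\qquad \sigma_{\rm int}^2=f^*-\frac1n\sum_i f_i^*.$$
The floor in the SGD guarantee is twice the left side. On any set containing the origin, the guarantee is therefore no better than the zero predictor, at any width.

**Dependence on the dimension.** A barrier bound of order $m^{-1/(d-1)}$ becomes small only when $m$ is exponential in $d$.

**Restriction to special solutions.** The connectivity results of Kuditipudi et al. (2019) and Shevchenko and Mondelli (2020) cover deep networks. They apply to solutions that are stable under dropout or noise, or that are produced by SGD, and so do not describe the whole landscape.

## 3 The proposed characterization

**Setting.** Let $\sigma(t)=\max(t,0)$. A network with $D\ge1$ hidden layers of width $m$ is
$$h_\theta(z)=a^\top\sigma(W_D\,\sigma(\cdots\sigma(W_1z))),\qquad z\in\mathbb R^d.$$
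The data $(z,y)$ follow an arbitrary distribution, which may be empirical. We write $\|h\|^2=\mathbb E\,h(z)^2$ and $L(h)=\mathbb E\,\ell(h(z),y)$.

Let $\|\cdot\|_*$ be either the $\ell_1$ or the $\ell_2$ norm on $\mathbb R^d$, and let $w_j$ be the $j$-th row of $W_1$. A *path* chooses one neuron $j_l$ in each hidden layer. Its *weight* is
$$\|w_{j_1}\|_*\,|W_2(j_2,j_1)|\cdots|W_D(j_D,j_{D-1})|\,|a_{j_D}|.$$
The *path norm* $P(\theta)$ is the sum of all path weights (Neyshabur et al., 2015).

For a hidden neuron $\nu$, let $b_\nu$ be the sum of its squared incoming weights minus the sum of its squared outgoing weights. Put $J(\theta)=\sum_\nu b_\nu^2$, and call $\theta$ *balanced* if $J(\theta)=0$. Given $B>0$ and $\lambda\ge0$, we study
$$F(\theta)=L(h_\theta)+\lambda P(\theta)\qquad\text{on}\qquad\mathcal X=\{\theta:\ P(\theta)\le B,\ J(\theta)\le1\}.$$
Every network has a balanced representative with the same path norm. The constraint on $J$ thus loses no functions, and it makes $\mathcal X$ compact (Lemma 2). The case $\lambda=0$ is the plain loss. For $D=1$ and the $\ell_2$ norm, $\lambda P$ equals weight decay on balanced networks.

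**Assumption 1.** For all $w$, we have $\mathbb E\langle w,z\rangle^2\le\|w\|_*^2$.

**Assumption 2.** The loss $\ell(\cdot,y)$ is convex with 1-Lipschitz derivative, $\mathbb E|\ell(0,y)|<\infty$, and $\mathbb E\,\ell'(0,y)^2\le B^2$.

Apart from convexity and smoothness, these are normalizations. The square loss qualifies when $\mathbb Ey^2\le B^2$, and the logistic loss when $B\ge1/2$. Interpolation is not assumed.

Let $F_\infty$ be the infimum of $F$ over networks with $D$ hidden layers, path norm at most $B$, and **any width**. In particular $F_\infty\le\min_{\mathcal X}F$. We also write $\Pi=\|a\|_2\prod_l\|W_l\|_F$, where $\|W_1\|_F^2$ means $\sum_j\|w_j\|_*^2$. Cauchy–Schwarz gives $P\le\Pi$.

**A perturbation that does not see the data.** Choose an integer $r\ge1$ with $K=\lfloor m/r\rfloor\ge8D$. Fix $K$ disjoint *blocks*, each containing $r$ neurons from every hidden layer. For a block $E$, let

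- $c_E$ be the total weight of the paths that stay in $E$;
- $x_E$ be the total weight of the paths that meet both $E$ and its complement.

**Definition 1.** Set $\tau=2B/K$ if $D=1$, and $\tau=B\sqrt{2D/K}$ if $D\ge2$. With $\psi(c)=3\tau^2-3(\tau-c)_+^2$, define
$$R(\theta)=\min_E\big[\,3B\,x_E+\psi(c_E)\,\big]+\frac{\tau^2}{2}J(\theta).$$

The size of $R$ is governed by
$$\delta=3\tau^2=\begin{cases}12B^2/K^2,&D=1,\\ 6DB^2/K,&D\ge2.\end{cases}$$

### 3.1 The landscape is close to a benign one

All comparison networks below have $D$ hidden layers. Proofs are given in Appendix A.

**Theorem 1.** Under Assumptions 1–2, we have $0\le R<\delta$ on $\mathcal X$. Every local minimum $\theta$ of $F+R$ on $\mathcal X$ satisfies $R(\theta)=0$ and the following bounds.

(i) For every network $g$ with $P(g)\le B$ whose first $D-1$ hidden layers have width at most $r$,
$$F(\theta)\le F(g)+6\tau P(g).$$

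(ii) For every positive integer $k$ with $k^{D-1}\le r$,
$$F(\theta)\le F_\infty+\frac{2(D-1)B^2}{\sqrt k}+6\tau B.$$

(iii) For every network $g$ of any width with $\Pi(g)\le B$,
$$F(\theta)\le L(g)+\lambda\Pi(g)+\frac{2(D-1)B^2}{\sqrt r}+6\tau B.$$

Substituting specific values of $r$ gives explicit widths.

**Corollary 1.** (a) Let $D=1$, $r=1$ and $m\ge8$. Then $R<12B^2/m^2$, and every local minimum of $F+R$ has $F\le F_\infty+12B^2/m$.

(b) Let $D\ge2$, $\varepsilon\in(0,1)$, $k=\lceil16D^2/\varepsilon^2\rceil$ and $m\ge r\lceil288D/\varepsilon^2\rceil$. Then $R<12DB^2r/m$, and:

- with $r=k^{D-1}$, every local minimum of $F+R$ has $F\le F_\infty+\varepsilon B^2$;
- with $r=k$, so that width $O(D^3/\varepsilon^4)$ suffices, every local minimum of $F+R$ has $F\le L(g)+\lambda\Pi(g)+\varepsilon B^2$ for all $g$ with $\Pi(g)\le B$.

**Remark 1.** Suppose $\ell\ge0$ and $\lambda B>L(0)$. Taking $g=0$ in (i) gives $P(\theta)<B$, and $R(\theta)=0$ gives $J(\theta)=0$. Both constraints are then inactive at every local minimum.

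Because $R$ is uniformly small, Theorem 1 also describes the original loss.

**Theorem 2.** Let Assumptions 1–2 hold.

(a) From every $\theta\in\mathcal X$, a continuous curve in $\mathcal X$ with $F<F(\theta)+\delta$ leads to a point satisfying bounds (i)–(iii).

(b) Let $e_r$ be the minimum of $F$ over networks of width $r$ and path norm at most $B$. For every $t\ge e_r$, any two points of $\{F\le t\}$ are joined by a continuous curve in $\{F\le t+\delta\}$.

### 3.2 Matching lower bounds

**Theorem 3.** Take the $\ell_1$ norm, the loss $\frac12(h-y)^2$, $B=1$ and $\lambda=0$. Let $D\ge1$, let $m\ge5$ be odd, and put
$$\delta_0=10^{-4}m^{-2}\ \text{ if }D=1,\qquad \delta_0=10^{-4}m^{-1}\ \text{ if }D\ge2.$$
There are a finite dataset with $d\le m+1$ satisfying Assumptions 1–2, a local minimum $\theta^\circ$ of $F$ on $\mathcal X$, and a network $g$ of width one with $P(g)=1$, such that:

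(a) $F(\theta^\circ)\ge F(g)+1/12$.

(b) On every continuous curve in $\mathcal X$ from $\theta^\circ$ to a point of lower loss, $F$ exceeds $F(\theta^\circ)+\delta_0$ somewhere.

(c) For every continuous $R'$ with $0\le R'<\delta_0$, the function $F+R'$ has a local minimum with $F\ge F(\theta^\circ)$.

Thus bad minima of constant height persist at arbitrarily large widths. For fixed $D$ and fixed $\varepsilon<1/12$, the orders $m^{-2}$ and $m^{-1}$ are optimal, both for the barrier and for the perturbation.

The two exponents have a simple origin. With one hidden layer, transferring weight of order $1/m$ between neurons moves the output along a line. One of the two directions costs nothing to first order, so the cost is quadratic. In a deeper network, a later ReLU can sit at its kink on a constant fraction of the data. Both directions then have a linear cost.

## 4 Theoretical convergence of algorithms

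Let $G=F+R$ on $\mathcal X$ and $G=+\infty$ elsewhere. Fix any $\varrho>0$, and let $\zeta^t$ be uniform in the ball of radius $\varrho$, independently of the past. We call a method *perturbed descent* if $\theta^0\in\mathcal X$ and
$$G(\theta^{t+1})\le\min\{G(\theta^t),\,G(\theta^t+\zeta^t)\}.$$
For example, one may run any number of SGD steps after each perturbation and keep the best feasible point seen.

**Theorem 4.** Let Assumptions 1–2 hold, and let $\Lambda$ be the right side of any bound in Theorem 1. Then perturbed descent satisfies $\limsup_tF(\theta^t)\le\Lambda$ almost surely, from every initialization.

Without $R$, a method of this type with small $\varrho$ can remain forever at the point $\theta^\circ$ of Theorem 3.

## 5 Conclusion, potential extensions, and limitations

At widths unrelated to the sample size, the loss of a ReLU network is uniformly close to a function whose local minima are all nearly optimal. The worst-case distance is of order $m^{-2}$ with one hidden layer and of order $m^{-1}$ with more. Convolutional and residual architectures are natural next cases, with groups of channels as blocks.

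Our bounds are sharp in the width, but we do not claim sharpness in $\varepsilon$ or $D$. Our comparison with the entire path-norm ball uses a width exponential in $D$, whereas the comparison with networks of bounded $\Pi$ uses polynomial width. The lower bounds are proved for the $\ell_1$ path norm. Finally, Theorem 4 gives no useful rate. Saddle points remain, and hardness results for learning networks (Daniely and Vardi, 2021) indicate that polynomial-time guarantees require assumptions on the data.

## A Missing proofs

### A.1 Auxiliary lemmas

By Assumption 2, $L$ is convex and 1-smooth on $L^2$, and $\|\nabla L(0)\|\le B$. Hence $L$ is $2B$-Lipschitz on $\{\|h\|\le B\}$.

An *edge* is an entry of $W_2,\dots,W_D$ or $a$, or an entire row of $W_1$. We write $|\theta_e|$ for the Euclidean magnitude of edge $e$.

**Lemma 1.** We have $\|h_\theta\|\le P(\theta)$. If $\theta'$ is obtained by multiplying each edge by a factor in $[0,1]$, then $\|h_\theta-h_{\theta'}\|\le P(\theta)-P(\theta')$.

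*Proof.* We prove both claims for the output $o_\nu$ of each neuron, with $P_\nu$ the total weight of the partial paths ending at $\nu$. In the first layer they follow from Assumption 1. For a later neuron with incoming weights $W_\mu$, induction gives $\|o_\nu\|\le\sum_\mu|W_\mu|P_\mu=P_\nu$ and
$$\|o_\nu-o'_\nu\|\le\sum_\mu\big[(|W_\mu|-|W'_\mu|)P_\mu+|W'_\mu|(P_\mu-P'_\mu)\big]=P_\nu-P'_\nu.$$
The output layer is handled in the same way. ∎

A *rescaling* multiplies the incoming edges of each hidden neuron $\nu$ by $e^{u_\nu}$ and its outgoing edges by $e^{-u_\nu}$. It preserves $h_\theta$ and every path weight. Call $\theta$ *trim* if every nonzero edge lies on a path of positive weight.

**Lemma 2.**

(a) If $J(\theta)>0$, then arbitrarily small rescalings decrease $J$.

(b) Balanced networks are trim. Every network can be made trim without changing its function or path weights.

(c) A trim network has a unique balanced rescaling. It depends continuously on $\theta$ while the set of nonzero edges is fixed.

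(d) $\mathcal X$ is compact.

*Proof.* For an edge $e$ from $\mu$ to $\nu$, put $\partial_eu=u_\nu-u_\mu$, with $u=0$ at the input and output. Let
$$\Phi(u)=\sum_e|\theta_e|^2e^{2\partial_eu}.$$
The imbalance vector of the rescaled network is $\nabla\Phi(u)/2$.

(a) Let $b$ be the imbalance vector of $\theta$. Along $u=-tb$, the derivative of $J$ at $t=0$ is
$$-b^\top\nabla^2\Phi(0)\,b=-4\sum_e|\theta_e|^2(\partial_eb)^2.$$
This is negative, because $\sum_e|\theta_e|^2\partial_eb=\|b\|_2^2>0$.

(b) Balance allows any nonzero edge to be extended in both directions through nonzero edges. For the second claim, delete all edges that lie on no path of positive weight and apply Lemma 1.

(c) Restrict $u$ to the neurons that have a nonzero edge. If $u\ne0$, take a path of positive weight through a neuron with $u_\nu\ne0$. The numbers $\partial_eu$ along it sum to zero and are not all zero, so one is positive. Thus $\Phi$ has a positive definite Hessian and tends to infinity along every ray. It has a unique critical point, which is continuous in $\theta$ by the implicit function theorem.

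(d) The set is closed. If $J\le1$ and an edge has magnitude $t$, then on the other side of each of its hidden endpoints some edge has squared magnitude at least $(t^2-1)/m$. An unbounded edge would therefore produce a path of unbounded weight. ∎

We use Maurey's argument in the following form. A convex combination of Hilbert-space vectors of norm at most one is within $1/\sqrt k$ of an average of $k$ of them, with repetition allowed. Indeed, the average of $k$ independent samples has mean squared error at most $1/k$.

**Lemma 3.** (a) A network $g$ with one neuron in its last hidden layer is within $(D-1)P(g)/\sqrt k$ of a network of width $k^{D-1}$ and path norm at most $P(g)$.

(b) Any network $g$ is within $(D-1)\Pi(g)/\sqrt r$ of a network $g'$ whose first $D-1$ hidden layers have width $r$ and which satisfies $\Pi(g')\le\Pi(g)$.

*Proof.* (a) Consider a neuron in layer $l\ge2$ with $P_\nu\le1$. Its preactivation is a convex combination of zero and of signed neurons of layer $l-1$, each normalized to $P_\mu=1$. Replace this combination by an average of $k$ terms, at an error of at most $1/\sqrt k$. Treat each chosen term recursively. The result is a tree with fan-in $k$, path norm at most one, and error at most $(l-1)/\sqrt k$. Apply this with $l=D$ and rescale.

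(b) Fix $l<D$, and let $x$ be the input of layer $l$. The preactivation of layer $l+1$ is
$$\sum_\nu t_\nu\,\hat o_\nu\,\sigma(\langle\hat\imath_\nu,x\rangle),$$
where $\hat\imath_\nu$ and $\hat o_\nu$ are the normalized incoming and outgoing vectors of $\nu$, and $t_\nu$ is the product of their norms. We have $T=\sum_\nu t_\nu\le\|W_l\|_F\|W_{l+1}\|_F$. Each function $\hat o_\nu\sigma(\langle\hat\imath_\nu,x\rangle)$ has $L^2$ norm at most $\prod_{i<l}\|W_i\|_F$.

Select $r$ terms by Maurey's argument, and give each one incoming and outgoing norm $\sqrt{T/r}$. Both new matrices have Frobenius norm $\sqrt T$, so $\Pi$ does not increase. The output changes by at most $\Pi(g)/\sqrt r$. Repeat this for $l=1,\dots,D-1$. ∎

### A.2 Proof of Theorem 1

Write $R_0=\min_E[3Bx_E+\psi(c_E)]$. The function $\psi$ is nondecreasing, with $0\le\psi(c)\le6\tau c$. Since $K\ge8D$, we have $\tau\le B/2$.

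**Size of the perturbation.** If $D=1$, then $x_E=0$ for every block, and some block has $c_E\le B/K=\tau/2$. Hence $R_0\le9\tau^2/4$.

If $D\ge2$, each path meets at most $D$ blocks, so $\sum_E(c_E+x_E)\le DB$. Since $6\tau\le3B$,
$$R_0\le3B\min_E(c_E+x_E)\le3DB^2/K=3\tau^2/2.$$
In both cases $R_0<3\tau^2$ and $R\le11\tau^2/4<\delta$.

Now let $\theta$ be a local minimum of $F+R$, put $h=h_\theta$, and let $E$ attain the minimum in $R_0(\theta)$. Since $\psi(c_E)<3\tau^2$, we have $c_E<\tau$.

**Step 1: the network is balanced.** Rescalings preserve $F$, $P$ and $R_0$, so Lemma 2(a) forces $J(\theta)=0$.

Suppose $\theta'$ is close to $\theta$, has the same nonzero edges, and satisfies $P(\theta')\le B$. By Lemma 2(c), its balanced rescaling is a point of $\mathcal X$ close to $\theta$. Define
$$H=F+3Bx_E+\psi(c_E).$$
This function is invariant under rescaling, dominates $F+R_0$, and agrees with it at $\theta$. Consequently
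$$H(\theta')\ge H(\theta)\quad\text{for all such }\theta'.\tag{1}$$

**Step 2: the block is disconnected.** Suppose $x_E>0$. Multiply every edge between $E$ and the other hidden neurons by $1-t$, with $t>0$ small. Both $x_E$ and $P$ decrease by the same amount $\eta>0$, while $c_E$ is unchanged. By Lemma 1, $F$ increases by at most $2B\eta$. So $H$ decreases by at least $B\eta$, contradicting (1).

Therefore $x_E=0$. Since $\theta$ is trim, all edges between $E$ and the other hidden neurons vanish. The output splits as $h=h_E+h'$, where $\|h_E\|\le c_E$ and $\|h'\|\le c':=P(\theta)-c_E$.

**Step 3: the block is empty.** Suppose $c_E>0$. Define $\theta_t$ by multiplying the output weights of $E$ by $1+t/c_E$ and, if $c'>0$, the other output weights by $1-t/c'$.

If $c'>0$, the path norm is unchanged. If $c'=0$, it equals $c_E+t$, which is below $B$ for small $|t|$. In either case $P(\theta_t)$ is affine in $t$, and $h_{\theta_t}=h+tu$ with $\|u\|\le2$. Smoothness of $L$ and $0<c_E<\tau$ give
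$$H(\theta_t)+H(\theta_{-t})-2H(\theta)\le4t^2-6t^2<0$$
for small $t\ne0$. This contradicts (1).

Hence $c_E=0$. All edges touching $E$ vanish, and $R(\theta)=0$.

**Step 4: comparison.** Let $g$ have width $r$ and $P(g)\le B$. By Lemma 2, we may take it balanced. For $t\in[0,1]$, place $g$ in $E$ with all weights multiplied by $t^{1/(D+1)}$, and multiply the existing weights by $(1-t)^{1/(D+1)}$. This gives a continuous curve of balanced networks starting at $\theta$, with
$$h_t=(1-t)h+tg,\qquad P_t=(1-t)P(\theta)+tP(g)\le B.\tag{2}$$
Along it, $R\le\psi(tP(g))\le6\tau tP(g)$. Local minimality at $t=0$ yields
$$\langle\nabla L(h),g-h\rangle+\lambda(P(g)-P(\theta))+6\tau P(g)\ge0.$$
Average this inequality over any such networks $g_i$, with convex weights $\mu_i$. By convexity of $L$,
$$F(\theta)\le L\Big(\sum_i\mu_ig_i\Big)+(\lambda+6\tau)\sum_i\mu_iP(g_i).\tag{3}$$

Splitting its last hidden layer writes any network $g$ as a convex combination of networks that have one neuron in that layer and path norm $P(g)$. Bound (i) follows from (3).

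For (ii), take any $g$ with $P(g)\le B$ and apply Lemma 3(a) to each of these networks. The convex combination moves by at most $(D-1)B/\sqrt k$. Use (3) and the $2B$-Lipschitz bound on $L$, then take the infimum over $g$.

For (iii), apply (i) to the network $g'$ of Lemma 3(b), using $P(g')\le\Pi(g)$ and the same Lipschitz bound. ∎

### A.3 Proof of Theorem 2

(a) The set $\mathcal X$ is semialgebraic, hence locally path-connected. The relatively open set $V=\{F+R<F(\theta)+\delta\}$ contains $\theta$. The path component $\Omega$ of $\theta$ in $V$ is open and closed in $V$. Therefore
$$\Omega\cap\{F+R\le(F+R)(\theta)\}$$
is compact. A minimizer $\hat\theta$ of $F+R$ on this set minimizes it on $\Omega$, and so is a local minimum on $\mathcal X$. Theorem 1 applies to $\hat\theta$. Any curve in $\Omega$ from $\theta$ to $\hat\theta$ has $F<F(\theta)+\delta$.

(b) Fix a balanced network $g$ of width $r$ attaining $e_r$. From a point of $\{F\le t\}$, follow the curve of part (a) to $\hat\theta$, which has an empty block. Then follow the whole curve (2). By convexity, $F\le\max\{F(\hat\theta),e_r\}$ along it.

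We arrive at $g$ in one block, with all other weights zero. If this is not the first block, another use of (2) moves $g$ there at constant $F$. All starting points are thus joined to the same point. ∎

### A.4 Proof of Theorem 3

Write $\Delta(\theta)=F(\theta)-F(\theta^\circ)$, and let $h^\circ$ be the output of $\theta^\circ$. For the square loss,
$$\Delta(\theta)=\tfrac12\|h_\theta-h^\circ\|^2-\langle y-h^\circ,\,h_\theta-h^\circ\rangle.\tag{4}$$
In each construction we give an open set $U\ni\theta^\circ$ with two properties:

- **(A)** $\Delta\ge0$ on $U\cap\mathcal X$.
- **(B)** The set $\mathcal C=\{\theta\in U\cap\mathcal X:\Delta(\theta)\le\delta_0\}$ is closed.

Property (A) makes $\theta^\circ$ a local minimum. By (B), $\mathcal C$ is both open and closed in $\{\Delta\le\delta_0\}$. A curve from $\theta^\circ$ within that sublevel set stays in $\mathcal C$, which proves (b).

For (c), minimize $F+R'$ on the compact set $\mathcal C$. The minimizer has $\Delta\le R'(\theta^\circ)<\delta_0$, so $\mathcal C$ contains a neighborhood of it in $\mathcal X$. It is therefore a local minimum, and $\Delta\ge0$ there.

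In both constructions $g(z)=\sigma(-z_0)$. For a nonzero row $w_j$, put
$$\hat w_j=w_j/\|w_j\|_1,\qquad s_j=1-\hat w_{jj},\qquad\varphi_j(z)=\sigma(\langle\hat w_j,z\rangle).$$
If $s_j<1/4$ and $z\in[-1,1]^d$, then $0\le\varphi_j\le1$ and $|\varphi_j(z)-\sigma(z_j)|\le2s_j$. Moreover, $\varphi_j(z)$ is positive when $z_j=1$ and zero when $z_j=-1$.

#### A.4.1 One hidden layer

Index the coordinates by $0,\dots,m$, and let $\xi$ be uniform on $\{\pm1\}^m$. Let $\theta^\circ$ be the balanced network with
$$h^\circ(z)=\frac1m\sum_{j=1}^m\sigma(z_j).$$
With probability $1/2$, take $z=(0,\xi)$ and $y=h^\circ(z)+1/4$. Otherwise take $z=-\mathbf 1$ and $y=1$. The assumptions hold, and $F(\theta^\circ)-F(g)=1/8-1/(16m)\ge1/12$.

Let $U$ be the set on which $q_j:=a_j\|w_j\|_1>0$ and $s_j<1/4$ for all $j$. On $U$, we have $h_\theta(-\mathbf 1)=0$ and $\mathbb E\varphi_j(0,\xi)=(1-s_j)/2$. Put $S=\sum_jq_js_j$ and $u(\xi)=(h_\theta-h^\circ)(0,\xi)$. Identity (4) becomes
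$$\Delta=\tfrac14\mathbb Eu^2+\tfrac1{16}(1-P+S),$$
which proves (A).

The quantity $\mathbb E[\xi_ju]$ differs from $(q_j-1/m)/2$ by at most $2S$. Hence
$$|q_j-1/m|\le4\sqrt\Delta+64\Delta.$$
On $\mathcal C$, this gives $q_j\ge1/(2m)$ and then $s_j\le32m\Delta\le1/8$. These inequalities are preserved under limits, which proves (B).

#### A.4.2 Two or more hidden layers

**The data.** Put $p=m-1$, an even number at least four. Index the coordinates and the first-layer neurons by $0,\dots,p$. Let $\xi$ be uniform on the vectors in $\{\pm1\}^p$ with sum zero. Then $\mathbb E\xi_j=0$, and $\mathbb E\xi_i\xi_j=-1/(p-1)$ for $i\ne j$.

Let $\theta^\circ$ be the balanced network of path norm one with
$$h^\circ(z)=\sigma\Big(\frac2{3p}\sum_{j=1}^p\sigma(z_j)-\frac13\sigma(z_0)\Big).$$
It uses one neuron in each layer after the first. The data consist of four groups, each of probability $1/4$.

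| Input | $h^\circ$ | Label |
|---|---|---|
| $z^1=(0,\xi)$ | $1/3$ | $2/3$ |
| $z^2=(1,\xi)$ | $0$ | $-5/36$ |
| $z^3=(1,0,\dots,0)$ | $0$ | $1/9$ |
| $z^4=-\mathbf 1$ | $0$ | $1$ |

The assumptions hold, and $F(\theta^\circ)-F(g)=\frac18(1+\frac19-\frac49)=\frac1{12}$.

Let $U$ be the set on which $w_j\ne0$ and $s_j<1/4$ for all $j$. It places no restriction on the later layers. Fix $\theta\in U\cap\mathcal X$ and write $h=h_\theta$. Then $h(z^4)=0$. Define
$$\Gamma(h)=3\,\mathbb Eh(z^1)-\tfrac54\,\mathbb Eh(z^2)+h(z^3).$$
Since $\Gamma(h^\circ)=1\ge P(\theta)$, identity (4) gives
$$\Delta\ge\tfrac12\|h-h^\circ\|^2+\tfrac1{36}\big(P(\theta)-\Gamma(h)\big).\tag{5}$$

Split $h=h^+-h^-$ and $P=P^++P^-$ according to the signs of the output weights. Both $h^+$ and $h^-$ are nonnegative.

**The negative part.** For $j\ge1$, we have $\mathbb E|\varphi_j(z^2)-\varphi_j(z^3)|\le\frac12+\frac12s_j\le\frac58$. For $j=0$, the same quantity is at most $s_0$. Propagating through the later layers gives $\mathbb E|h^-(z^2)-h^-(z^3)|\le\frac58P^-$. Since also $0\le h^-\le P^-$,
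$$-\Gamma(h^-)\le\tfrac14P^-+\tfrac58P^-\le P^-.\tag{6}$$

**The positive part.** Consider the paths from first-layer neuron $j$ that end in a positive output weight. Let $q_j$ be the total weight of those whose entries in $W_2,\dots,W_D$ are all positive, and let $q'_j$ be the total weight of the others. Put
$$v=\sum_jq_j\varphi_j,\qquad v'=\sum_jq'_j\varphi_j.$$
Then $P^+=\sum_j(q_j+q'_j)$, and pointwise
$$\sigma(v-v')\le h^+\le v.\tag{7}$$
To see this, define $v_\nu$ and $v'_\nu$ in the same way for the partial paths ending at a neuron $\nu$. The bounds $v_\nu-v'_\nu\le o_\nu\le v_\nu$ follow by induction on the layer. For the upper bound, drop the negative incoming edges. For the lower bound, use $\sigma(t)\ge t$, and use $o_\mu\le v_\mu+v'_\mu$ on each negative edge. Summing over the positive output weights and using $h^+\ge0$ gives (7).

Set $M=\mathbb E|(v-v')(z^2)|$ and
$$\gamma_j=3\,\mathbb E\varphi_j(z^1)-\mathbb E\varphi_j(z^2)+\varphi_j(z^3).$$
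By (7) and the inequality $\frac54\sigma(t)\ge t+\frac14|t|$,
$$\Gamma(h^+)\le\sum_jq_j\gamma_j+\sum_jq'_j\,\mathbb E\varphi_j(z^2)-\tfrac14M.\tag{8}$$

For $j\ge1$, neuron $j$ is active on $z^1$ and $z^2$ exactly when $\xi_j=1$. Therefore
$$\mathbb E\varphi_j(z^1)=\frac{1-s_j}2-\frac{\sum_{i\ne0,j}\hat w_{ji}}{2(p-1)},\qquad\mathbb E\varphi_j(z^2)=\mathbb E\varphi_j(z^1)+\frac{\hat w_{j0}}2,$$
and both expectations are at most $1/2$. Also $\varphi_j(z^3)=\sigma(\hat w_{j0})$. Since $p-1\ge3$,
$$\gamma_j\le1-s_j+\frac{s_j-|\hat w_{j0}|}3+\frac{|\hat w_{j0}|}2\le1-\frac{s_j}2.$$
For $j=0$, we have $\mathbb E\varphi_0(z^1)\le s_0/2$ and $\mathbb E\varphi_0(z^2)=\varphi_0(z^3)=1-s_0$. Hence $\gamma_0\le1/2$.

Define
$$S=M+q_0+q'_0s_0+\sum_{j\ge1}(q_js_j+q'_j).$$
These estimates, with (6) and (8), give $P-\Gamma(h)\ge S/4$. By (5),
$$\Delta\ge\tfrac12\|h-h^\circ\|^2+\frac S{144}.\tag{9}$$
This proves (A).

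**No first-layer neuron can be freed.** Let $Q=\sum_{j\ge1}q_j$ and
$$u(\xi)=\sum_{j\ge1}q_j\sigma(\xi_j)-q'_0.$$
Comparing $u$ with $(v-v')(z^2)$ and using $|\varphi_j(z)-\sigma(z_j)|\le2s_j$ gives $\mathbb E|u|\le2S$. On the other hand,
$$\mathbb Eu=\frac Q2-q'_0,\qquad\mathbb E[\xi_ju]=\frac{pq_j-Q}{2(p-1)}.$$
It follows that
$$q'_0\ge Q/2-2S,\qquad q_j\ge Q/p-4S\quad(j\ge1).\tag{10}$$

Now suppose $\theta\in\mathcal C$. By (9), we have $S\le0.0144/m$ and
$$|\mathbb Eh(z^1)-1/3|\le\sqrt{8\Delta}\le0.013.$$
By (7), $\mathbb Eh(z^1)\le\mathbb Ev(z^1)\le Q/2+S$. Hence $Q\ge0.6$.

Inequalities (10) now show that $q'_0$ and all $q_j$ with $j\ge1$ are at least $1/(2m)$. So every first-layer neuron carries total path weight at least $1/(2m)$, and $s_j\le2mS\le1/8$ for every $j$. These conditions are preserved under limits and imply membership in $U$. This proves (B). ∎

### A.5 Proof of Theorem 4

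Fix $\eta>0$. By Theorem 1, the compact set $\mathcal K=\{\theta\in\mathcal X:G(\theta)\ge\Lambda+\eta\}$ contains no local minimum of $G$.

The interior of $\mathcal X$ is dense in $\mathcal X$, since multiplying all weights by a factor slightly below one makes both constraints strict. For each $\theta\in\mathcal K$, we can therefore choose an interior point $\theta'$ within distance $\varrho/2$ such that $G(\theta')<G(\theta)$.

By continuity, there are a neighborhood of $\theta$ and a ball around $\theta'$ such that every step from the former into the latter has length below $\varrho$ and lowers $G$ by a fixed positive amount. Cover $\mathcal K$ by finitely many such neighborhoods. This gives $\pi,\kappa>0$ such that, from every point of $\mathcal K$, one iteration lowers $G$ by at least $\kappa$ with probability at least $\pi$.

The sequence $G(\theta^t)$ is nonincreasing and bounded below. The iterates thus leave $\mathcal K$ after finitely many steps almost surely, and they never return. Letting $\eta\to0$ along a sequence and using $F\le G$ completes the proof. ∎
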